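# Lower Bounds for Exact Sample Size Computation for Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chen compute the minimum sample size for estimating the mean of an integer-valued random variable by checking the coverage probability on a finite set of parameter values, for one sample size after another. They assume only that interval probabilities of the sample sum are continuous and unimodal in the mean. We show that little can be saved under this assumption, even by an algorithm that learns the entire distribution at each parameter value it examines. For absolute error and any sufficiently large sample size, no interior point of their finite set can be omitted. For a fixed absolute, relative or mixed margin and a fixed confidence level above $1/2$, finding a minimum sample size known to be at most $N$ requires order $N^2$ parameter values in the worst case, even with randomization. For absolute error, their search is asymptotically within a factor $2$ of the best deterministic algorithm. The random variables that force these bounds take both signs, and those for the quadratic bound have infinite variance.

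## 1 Introduction

Fix $0<a<b$, and let $X$ be an integer-valued random variable whose law $P_\theta$ has mean $\theta\in[a,b]$. Write $Y_n$ for the sum of $n$ independent copies of $X$. We call the family $\{P_\theta\}$ *admissible* if $\Pr\{Y_n\in\mathscr I\mid\theta\}$ is continuous and unimodal in $\theta$ for every $n$ and every interval $\mathscr I$. Here unimodal means nondecreasing up to some point and nonincreasing after it. This is the assumption of Chen and Chen [5].

The margin of error is
$$\varepsilon(\theta)=\max\{\varepsilon_a,\varepsilon_r\theta\},\qquad \varepsilon_a\ge0,\quad 0\le\varepsilon_r<1,\quad \varepsilon_a+\varepsilon_r>0 .$$
This covers absolute error ($\varepsilon_r=0$), relative error ($\varepsilon_a=0$) and the mixed criterion. In the mixed case we call $\varepsilon_a/\varepsilon_r$ the *corner*. A sample size $n$ is *valid* if
$$C_n(\theta)=\Pr\{|Y_n/n-\theta|<\varepsilon(\theta)\mid\theta\}>1-\delta\qquad\text{for all }\theta\in[a,b].$$
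Put
$$\mathscr L_n=\{\theta\in(a,b):n(\theta-\varepsilon(\theta))\in\mathbb Z\},\qquad \mathscr U_n=\{\theta\in(a,b):n(\theta+\varepsilon(\theta))\in\mathbb Z\}.$$
By Theorems 1 and 2 of [5], the minimum of $C_n$ is attained in $\mathscr L_n\cup\mathscr U_n$, at an endpoint, or at the corner. The smallest valid $n$ can therefore be found by checking these points for $n=1,2,\dots$ in turn. This search takes order $N^2$ evaluations to reach $N$, which raises the following question.

*Can admissibility be exploited further, to shrink the finite set or to skip most sample sizes?*

We answer it in a model that favors the algorithm. A *query* names a value $\theta\in[a,b]$ and returns the whole law $P_\theta$. Queries may be adaptive, and all other computation is free. One query thus reveals $C_n(\theta)$ for all $n$, so our lower bounds also apply to the number of coverage evaluations.

Section 2 treats a single sample size under absolute error. Section 3 constructs admissible families with prescribed valid sample sizes, and Section 4 deduces the quadratic lower bound. Section 5 treats the range-preserving estimator, and Section 6 concludes. The appendices contain the proofs.

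The finite reduction of [5] extends work of Chen [2, 3] and Gamrot [9]; see [4] for general random intervals. Bartroff and Chakraborty [1] recently used the same unimodality condition to construct shortest fixed-width intervals. These works supply algorithms, and we know of no earlier lower bound on the number of evaluations. Our constructions draw on Widrow's quantization theorem [14], an offspring distribution studied by Letac [11], and the unimodality of self-decomposable laws [13, 15].

Throughout, $\rho=1-\delta$, and $a,b,\varepsilon_a,\varepsilon_r,\delta$ are fixed in asymptotic statements. Suppose that a family $\{P^S_\theta\}$ is given for each subset $S$ of a finite set $F$. We call this collection *local* if to each $\theta\in[a,b]$ one can assign a point of $F$ such that $P_\theta^S$ depends on $S$ only through whether that point lies in $S$. A query then reveals at most one bit of $S$.

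## 2 Verification of a Sample Size under Absolute Error

For a fixed sample size, the coverage requirement can fail on any prescribed subset of the interior points of the finite set.

**Theorem 1.** *Let $\varepsilon_r=0$ and $0<\delta<1$. For every sufficiently large $n$, there is a local collection of admissible families, indexed by $S\subseteq\mathscr L_n\cup\mathscr U_n$, such that*
$$C_n(\theta)<1-\delta\ \text{ for }\theta\in S,\qquad C_n(\theta)>1-\delta\ \text{ for }\theta\in(\{a,b\}\cup\mathscr L_n\cup\mathscr U_n)\setminus S.$$
*Consequently, a deterministic algorithm that decides the validity of $n$ for all admissible families needs at least $|\mathscr L_n\cup\mathscr U_n|$ queries in the worst case.*

The proof is in Appendix A. Taking $S$ to be a single point shows that Theorem 1 of [5] becomes false if any interior point is deleted from its finite set. The lower bound differs from the size of that set only by the two endpoints.

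## 3 Patterns of Valid Sample Sizes

Theorem 1 leaves open whether the work done for one sample size can be reused for others, since all the sums $Y_n$ come from the same $X$. The next result shows that order $N^2$ coverage conditions can be switched on and off independently, under any of the three error criteria.

**Theorem 2.** *Let $0<\delta<1/2$ and $\mu=b-a-\varepsilon(b)+\varepsilon(a)$. For every sufficiently large $N$, there are disjoint nonempty sets $F_n\subseteq\mathscr L_n$, $\sqrt N<n<N$, whose union $F$ has*
$$|F|=\left(\frac{3\mu}{\pi^2}+o(1)\right)N^2$$
*elements, and a local collection of admissible families indexed by $S\subseteq F$, such that:*

1. *no $n\le\sqrt N$ is valid;*
2. *an integer $n$ with $\sqrt N<n<N$ is valid if and only if $S\cap F_n=\emptyset$;*
3. *$N$ is valid.*

The proof is in Appendix B. In particular, the valid sample sizes between $\sqrt N$ and $N$ can form an arbitrary set.

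The construction starts from a law on the nonnegative integers for which the sum of $k$ copies is less than $k$ with probability exactly $1-\delta$, for every $k$. We reflect this law and correct its mean by very rare large jumps. The coverage probability is then exponentially close to $1-\delta$ on all the sets $\mathscr L_n$, $n\le N$, at once, and small local perturbations decide on which side of $1-\delta$ it falls. The main work is to preserve admissibility for all sample sizes.

## 4 Computation of the Minimum Sample Size

Consider algorithms that return the minimum sample size for every admissible family for which it is at most $N$. Let $Q(N)$ be the smallest worst-case number of queries of a deterministic algorithm of this kind.

**Theorem 3.** *Let $0<\delta<1/2$, and let $\mu$ be as in Theorem 2. Then*
$$\left(\frac{3\mu}{\pi^2}-o(1)\right)N^2\le Q(N)\le\left(\frac{6(b-a)}{\pi^2}+o(1)\right)N^2 .$$
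*If $\varepsilon_r=0$ and $2\varepsilon_a$ is an integer, then $Q(N)\sim3(b-a)N^2/\pi^2$. Both upper bounds are achieved by the search of [5]. A randomized algorithm with error probability at most $p<1/2$ needs at least $(\frac12-p)(3\mu/\pi^2-o(1))N^2$ expected queries in the worst case.*

The proof is in Appendix C. Since $\mu\ge(1-\varepsilon_r)(b-a)$, no deterministic algorithm improves asymptotically on the search of [5] by more than a factor $2/(1-\varepsilon_r)$. For absolute error this factor is $2$, whatever the margin and the confidence level above $1/2$.

## 5 Lower Bounds for Range-Preserving Estimator

The range-preserving estimator of [5, 9] is the point of $[a,b]$ nearest to $Y_n/n$. It is subject to a quadratic lower bound as soon as $[a,b]$ is wide enough relative to the margin.

**Theorem 4.** *Let $0<\delta<1/2$. Suppose that $\{\theta:a\le\theta-\varepsilon(\theta),\ \theta+\varepsilon(\theta)\le b\}$ is an interval $[a',b']$ with $a'<b'$. Then Theorem 2 and the lower bounds of Theorem 3 hold for the range-preserving estimator, with $\mu$ replaced by $\mu'=b'-a'-\varepsilon(b')+\varepsilon(a')$.*

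The proof is in Appendix D. For absolute error, $\mu'=b-a-2\varepsilon_a$.

## 6 Conclusion

Under the unimodality assumption alone, and at confidence levels above $1/2$, computing an exact minimum sample size takes $\Theta(N^2)$ queries. A method of smaller order must use more information about the distribution. Our results do not restrict methods designed for a particular family, such as the binomial or Poisson, or for nonnegative variables. The exact leading constant of $Q(N)$ for general margins remains open.

## Appendix A. Proof of Theorem 1

Write $\varepsilon=\varepsilon_a$, and let $[x]$ be the integer nearest to $x$. Let $G$ have density proportional to $\int_{|x|}^\infty y^{-7}\sin^8(y/3)\,dy$. This density is symmetric and unimodal and has finite variance. Its derivative is a multiple of $x(\sin(x/3)/x)^8$, so the characteristic function of $G$ vanishes outside $[-8/3,8/3]\subset(-\pi,\pi)$. Let $U$ be uniform on $[-1/2,1/2]$. All summands below are independent, and subscripts denote copies.

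We begin with two lemmas. The first is a form of the quantization theorem [14].

**Lemma 1.** *Let $V$ have finite mean, let $s\ge1$, and let $X=[V+sG]$. Then $\mathbb EX=\mathbb EV$, and $Y_n$ has the law of $[V_1+\dots+V_n+W]$, where*
$$W=s(G_1+\dots+G_n)+U_1+\dots+U_{n-1}.$$

**Proof.** The probability $\Pr\{X=k\}$ is the density of $V+sG+U$ at $k$. The characteristic function of this sum vanishes outside $(-\pi,\pi)$. By Fourier inversion, it therefore coincides on $[-\pi,\pi]$ with that of $X$. Differentiation at $0$ gives the mean. The same argument, applied to $[V_1+\dots+V_n+W]$, shows that this variable has the characteristic function of $Y_n$. $\square$

Let $\phi$ be the standard normal density, and let $h$ be smooth, even and compactly supported. For a smooth function $\eta$, let $V$ have density
$$p_\theta(x)=\phi(x-\theta)+\eta(\theta)h''(x-\theta),\qquad\theta\in\mathbb R .$$

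**Lemma 2.** *If $\eta,\eta',\eta''$ are uniformly small enough, depending only on $h$, then the laws of $X=[V+sG]$ form an admissible family on every parameter interval.*

**Proof.** The mean is $\theta$ by Lemma 1. Put $r_\theta(x)=p_\theta(x)-\eta'(\theta)h'(x-\theta)$, so that $\partial_\theta p_\theta=-\partial_xr_\theta$. The perturbation is confined to a compact range of $x-\theta$. Hence $p_\theta$ and $r_\theta$ are positive probability densities whose logarithms satisfy $\partial_x^2<0$ and $\partial_x\partial_\theta>0$, as they do when $\eta=0$. They are thus log-concave and increase with $\theta$ in the likelihood ratio order. This order is preserved by convolution of log-concave densities [12, Theorem 1.C.9], so $K_\theta=p_\theta^{*(n-1)}*r_\theta$ also increases in it.

For a bounded interval $\mathscr I$, let $\gamma(x)=\Pr\{[x+W]\in\mathscr I\}$. Convolutions of symmetric unimodal densities are symmetric and unimodal, so $\gamma$ is unimodal, with a mode $x_0$. We have
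$$\frac{d}{d\theta}\Pr\{Y_n\in\mathscr I\mid\theta\}=nK_\theta(x_0)\int\gamma'(x)\frac{K_\theta(x)}{K_\theta(x_0)}\,dx .$$
The integrand is nonincreasing in $\theta$ for every $x$, which proves unimodality. For an unbounded interval, the derivative has constant sign. $\square$

We now prove the theorem. Call $\theta$ a *lattice point* if $n(\theta-\varepsilon)$ or $n(\theta+\varepsilon)$ is an integer. The variable $R=\sum_i(V_i-\theta)+W$ has a symmetric density, which depends on $\theta$ only through $\eta(\theta)$. With $m=\lceil2n\varepsilon\rceil-1$, the coverage probability at a lattice point of either kind is therefore
$$H(s,\eta(\theta))=\Pr\{\tfrac12-n\varepsilon<R<m+\tfrac12-n\varepsilon\}.$$
For large $n$, Chebyshev's inequality gives $H(1,0)>\rho$. Also $H(s,0)\to0$ as $s\to\infty$. By continuity we can fix $s\ge1$ with $H(s,0)=\rho$. This choice does not involve $h$.

Let $\gamma_1(x)$ be the last probability, for $\eta=0$, conditional on $V_1-\theta=x$. The derivative of $H(s,\cdot)$ at $0$ is $n\int h\gamma_1''$. The even part of $\gamma_1$ is smooth and nonzero, and it vanishes at infinity, so its second derivative is not identically zero. Choose $h$ with $\int h\gamma_1''>0$. Then $H(s,-y)<\rho<H(s,y)$ for all small $y>0$.

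Place smooth bumps with disjoint supports at the lattice points in $[a,b]$, each equal to $1$ at its center. Let $\eta$ be their sum, with coefficient $-y$ at the points of $S$ and $y$ at the others. For small $y$ this gives a local collection of admissible families with the required inequalities at all lattice points in $[a,b]$.

Suppose that an endpoint $\theta\in\{a,b\}$ is not a lattice point. Its interval of accepted values of $Y_n$ contains those of the two neighboring lattice points. When $\eta=0$, the probability of this fixed interval is unimodal, real-analytic and nonconstant in the parameter. Its value at $\theta$ thus strictly exceeds the smaller of its values at those neighbors, which is at least $\rho$. Hence $C_n(\theta)>\rho$, and this persists for small $y$.

By [5, Theorem 1], $n$ is valid exactly when $S=\emptyset$. If an algorithm makes fewer than $|\mathscr L_n\cup\mathscr U_n|$ queries when $S=\emptyset$, then by locality it receives the same answers for some singleton $S$. It errs on one of these two families. $\square$

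## Appendix B. Proof of Theorem 2

Put $u=1-z$. An *exponent* is a function
$$\Lambda(z)=\sum_{j\ge1}\lambda_j(1-z^j)$$
with real *weights* $\lambda_j$ satisfying $\sum|\lambda_j|<\infty$ and $j\lambda_j\to0$. Write
$$m(\Lambda)=\sum_jj\lambda_j,\qquad D_j(\Lambda)=j\lambda_j-(j+1)\lambda_{j+1},$$
and note that
$$-u\Lambda'(z)=\lambda_1-\sum_{j\ge1}D_j(\Lambda)z^j.\tag{1}$$
If the weights are nonnegative, then $e^{-\Lambda}$ generates a compound Poisson law with mean $m(\Lambda)$ and positive mass at $0$.

Let $\mathscr K$ be the cone of exponents with all $D_j\ge0$. Its members have nonnegative weights. Steutel and van Harn [13] proved that the coefficient sequence of $e^{-\Lambda}$ is unimodal for $\Lambda\in\mathscr K$.

We need five lemmas. The first is the lattice form of Yamazato's theorem [15], and its proof follows his.

**Lemma 3.** *If $A,B\in\mathscr K$, then $e^{-A(z)-B(1/z)}$ generates a unimodal law on $\mathbb Z$.*

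**Proof.** Let $p_k$ be the coefficients of $e^{-A}$, with $p_k=0$ for $k<0$, and let $M$ be a mode. With $\lambda_j$ the weights of $A$, we have $kp_k=\sum_jj\lambda_jp_{k-j}$. Hence, for $0\le k\le M$,
$$(k+1)\left(\frac{p_{k+1}}{p_k}-1\right)=\lambda_1-1-\sum_jD_j(A)\frac{p_{k-j}}{p_k}.$$
Put $w_k=p_k/p_{k-1}\ge1$ for $1\le k\le M$. If $w_1\ge\dots\ge w_k$ and $k<M$, then $p_{k-j}/p_k\ge p_{k-1-j}/p_{k-1}$ for all $j$. Thus $(k+1)(w_{k+1}-1)\le k(w_k-1)$, and so $w_{k+1}\le w_k$.

It follows that for every integer $i_0\le M$ there is $\gamma\in[0,1]$ with
$$p_{i-1}\le\gamma p_i\quad(i\le i_0),\qquad p_{i-1}\ge\gamma p_i\quad(i>i_0).\tag{2}$$
Indeed, take $\gamma=1/w_{i_0}$ if $i_0\ge1$, and $\gamma=0$ otherwise. The same holds for the coefficients $p'_k$ of $e^{-B}$, with a mode $M'$.

The law in question has successive differences $\Delta_k=\sum_i(p_{i+1}-p_i)p'_{i-k}$. For $k\ge M-M'$, apply (2) to $p'$ with $i_0=M-1-k$. This gives $\Delta_{k+1}\le\gamma\Delta_k$, so $\Delta_k\le0$ implies $\Delta_{k+1}\le0$. Interchanging $A$ and $B$ shows that, for $k\le M-M'$, $\Delta_k\ge0$ implies $\Delta_{k-1}\ge0$. Together these exclude $\Delta_k<0<\Delta_l$ with $k<l$. $\square$

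Let $\alpha=1/\rho\in(1,2)$, and define
$$\psi(z)=\log\frac{1-(1-z)^\alpha}{z},\qquad\chi(z)=-\log\frac{\psi(z)}{1-z}.$$
The function $e^{-\psi}$ generates the offspring law whose total progeny has the Sibuya distribution [11].

**Lemma 4.** *Both $\psi$ and $\chi$ belong to $\mathscr K$, and $m(\psi)=1$. The sequence $D_j(\psi)$ is decreasing. Both $D_j(\psi)$ and the weights $\nu_j$ of $\psi$ lie between positive constant multiples of $j^{-1-\alpha}$.*

**Proof.** In this proof, regard $\psi$ and $\chi$ as functions of $u\in\mathbb C\setminus(-\infty,0]$. The function $(1-u^\alpha)/(1-u)$ is analytic and zero-free there. Its logarithm $\psi$ is $u+O(|u|^\alpha)$ at $0$ and $(\alpha-1)\log u+o(1)$ at infinity. Put $\beta=\pi(\alpha-1)$. On the upper side of the cut, $\psi(-x+i0)=R(x)+i\omega(x)$, where
$$R(x)=\log\frac{|1+x^\alpha e^{i\beta}|}{1+x},\qquad\omega(x)=\arg(1+x^\alpha e^{i\beta}).$$
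The function $\omega$ increases from $0$ to $\beta$. Cauchy's formula on a keyhole contour gives
$$\frac{\psi}{u}=\frac1\pi\int_0^\infty\frac{\omega(x)\,dx}{x(x+u)}.\tag{3}$$
Expanding $\psi$ in powers of $z$ and integrating by parts, we obtain
$$\nu_j=\frac1\pi\int_0^\infty\frac{\omega(x)\,dx}{(1+x)^{j+1}},\qquad j\nu_j=\frac1\pi\int_0^\infty\frac{d\omega(x)}{(1+x)^{j}},\qquad D_j(\psi)=\frac1\pi\int_0^\infty\frac{x\,d\omega(x)}{(1+x)^{j+1}}.\tag{4}$$
Near $0$, both $\omega(x)$ and $x\omega'(x)$ are of exact order $x^\alpha$. Also $m(\psi)=\lim_{u\downarrow0}\psi/u=1$. This proves the claims about $\psi$.

By (3), $\psi/u$ avoids $(-\infty,0]$, so $\chi$ is analytic on the slit plane. It is $O(|u|^{\alpha-1})$ at $0$ and $O(\log|u|)$ at infinity. Hence (3) and (4) hold for $\chi$, with $\omega$ replaced by
$$\operatorname{Im}\chi(-x+i0)=\pi-\operatorname{arccot}(R/\omega),$$
where $\operatorname{arccot}$ takes values in $(0,\pi)$. It remains to show that $R/\omega$ is nondecreasing.

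The sine rule gives $x^\alpha=\sin\omega/\sin(\beta-\omega)$ and $|1+x^\alpha e^{i\beta}|=\sin\beta/\sin(\beta-\omega)$. Therefore
$$R=\log\sin\beta-(1-\rho)\log\sin(\beta-\omega)-\log\big(\sin^\rho\omega+\sin^\rho(\beta-\omega)\big).$$
The arguments of the last two logarithms are positive concave functions of $\omega\in[0,\beta)$. Thus $R$ is convex in $\omega$. It vanishes at $\omega=0$, so $R/\omega$ is nondecreasing. $\square$

Define $\|\Lambda\|=\sup_j|D_j(\Lambda)|/D_j(\psi)$. We shall use three properties of this norm.

- The weights of $\Lambda$ satisfy $|\lambda_j|\le\|\Lambda\|\nu_j$, since $j\lambda_j=\sum_{i\ge j}D_i(\Lambda)$.
- We have $\|u\psi\|<\infty$. This follows from (1), because $-u(u\psi)'=u(\psi-u\psi')$ has coefficients $O(j^{-1-\alpha})$.
- If $\Lambda$ is analytic on $|z|\le2$, then $\|\Lambda\|=O(\max_{|z|=2}|\Lambda|)$, by Cauchy's estimates.

For $0<\kappa<1$, write $1-(1-z)^\kappa=\sum_{l\ge1}s_lz^l$. The $s_l$ are positive and sum to $1$, with $s_1=\kappa$ and $s_{l+1}/s_l=(l-\kappa)/(l+1)$. Thus $(s_l)$ is log-convex, and $ls_l$ decreases to $0$. Put $v=(1-1/z)^\kappa$ for $|z|=1$. Given $\Lambda$, define $\Lambda^+$ and $\Lambda^-$ by the weights
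$$\lambda_j^+=\sum_{l\ge1}s_l\lambda_{j+l},\qquad\lambda_j^-=\sum_{i\ge1}\lambda_i(s_j-s_{j+i}).$$

**Lemma 5.** *(i) Let $\Lambda\in\mathscr K$ with $m(\Lambda)<\infty$. Then $\Lambda^+$ has nonnegative weights, $\Lambda^-\in\mathscr K$, and*
$$\Lambda(z)v=\Lambda(z)-\Lambda^+(z)+\Lambda^-(1/z),\qquad m(\Lambda^+)+m(\Lambda^-)=m(\Lambda),\qquad D_j(\Lambda^+)\le\|\Lambda\|D_j(\psi).$$
*(ii) If $\kappa\le(1-\varepsilon_r)/(1+\varepsilon_r)$, then $-\log(1-\varepsilon_ru^\kappa)\in\mathscr K$.*

**Proof.** (i) In the first identity, the coefficients of $z^j$ agree for $j\ne0$, and both sides vanish at $z=1$. The second identity follows from
$$m(\Lambda^+)=\sum_{i,l}\lambda_is_l\max\{i-l,0\},\qquad m(\Lambda^-)=\sum_{i,l}\lambda_is_l\min\{i,l\}.$$
Next, $j\lambda_j^-=\sum_i\lambda_i\,(js_j)(1-s_{j+i}/s_j)$. Both factors in parentheses are nonnegative and nonincreasing in $j$, so $\Lambda^-\in\mathscr K$. Finally, since $\lambda_j$ and $D_j(\psi)$ are nonincreasing,
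$$D_j(\Lambda^+)=\sum_ls_l\big[D_{j+l}(\Lambda)-l(\lambda_{j+l}-\lambda_{j+l+1})\big]\le\|\Lambda\|D_j(\psi).$$

(ii) This is due to Christoph and Schreiber [6]; we include a proof. Assume $\varepsilon_r>0$. The condition on $\kappa$ makes the positive coefficient sequence of $g=1-\varepsilon_ru^\kappa$ log-convex. By Kaluza's theorem [10], all nonconstant coefficients of $1/g$ are then nonpositive. For $\Lambda=-\log g$, the left side of (1) equals $\kappa(1/g-1)$, so $D_j(\Lambda)\ge0$. This function vanishes at $z=1$, so $\sum_jD_j(\Lambda)=\lambda_1$ and $j\lambda_j\downarrow0$. The weights sum to $\Lambda(0)$ because $\Lambda(1)=0$. $\square$

We now define the families on the larger interval $\Theta=[a/2,2b]$. Let $c\ge2b+\varepsilon(2b)+1$ be an integer and let $\xi_0$ be a real number. Let $\eta$ be a smooth function on $\Theta$ that vanishes near the corner, if there is one. Put $X=c-Z$, where $\mathbb Ez^Z=e^{-\Psi_\theta(z)}$ for $|z|=1$ and
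$$\Psi_\theta=\psi\cdot\Big[c-\theta+\varepsilon(\theta)v+u\big(\xi_0+\eta(\theta)(1-\varepsilon'(\theta)v)\big)\Big].\tag{5}$$
Write $Z_n=nc-Y_n$.

**Lemma 6.** *There is $\tau>0$, independent of $\kappa$, with the following property. If $0<\kappa<(1-\varepsilon_r)/(1+\varepsilon_r)$ and $|\xi_0|,|\eta|,|\eta'|,|\eta''|\le\tau$, then (5) defines an admissible family on $\Theta$.*

**Proof.** We suppress the argument $\theta$ of $\varepsilon$ and $\eta$. Put
$$\psi_0=\psi\cdot[c-\theta+(\xi_0+\eta)u],\qquad\psi_1=\psi\cdot[\varepsilon-\varepsilon'\eta u],\qquad\Lambda_\theta=\psi\cdot[1-\eta'u].$$
For small $\tau$ these belong to $\mathscr K$. Since $\Psi_\theta=\psi_0+\psi_1v$, Lemma 5 gives
$$\Psi_\theta(z)=A_\theta(z)+B_\theta(1/z),\qquad A_\theta=\psi_0+\psi_1-\psi_1^+,\qquad B_\theta=\psi_1^-\in\mathscr K,$$
and, for small $\tau$,
$$D_j(A_\theta)\ge(c-\theta-4\tau\|u\psi\|)D_j(\psi)\ge\tfrac12D_j(\psi).\tag{6}$$
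Thus $Z$ is a difference of independent compound Poisson variables with finite means. Since $m(u\psi)=0$, its mean is $m(A_\theta)-m(B_\theta)=m(\psi_0)=c-\theta$. Hence $\mathbb EX=\theta$.

In the $\ell^1$ norm of coefficients, $\Psi_\theta$ is continuous in $\theta$, and it is continuously differentiable away from the corner. There $-\partial_\theta\Psi_\theta=\Lambda_\theta(1-\varepsilon'v)$. Consequently
$$\partial_\theta e^{-n\Psi_\theta}=n(1-z)\,e^{-A^*_\theta(z)-B^*_\theta(1/z)},\tag{7}$$
where
$$A^*_\theta=nA_\theta+\chi-\log(1-\eta'u),\qquad B^*_\theta=nB_\theta-\log(1-\varepsilon'u^\kappa).$$
As $\|\log(1-\eta'u)\|=O(\tau)$, Lemmas 4 and 5 and inequality (6) show that $A^*_\theta,B^*_\theta\in\mathscr K$ for all $n\ge1$. By Lemma 3, the exponential on the right of (7) generates a unimodal law $q_\theta$. Summing coefficients in (7) gives
$$\partial_\theta\Pr\{k<Z_n\le l\mid\theta\}=n\,(q_\theta(l)-q_\theta(k)).\tag{8}$$
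For half-lines the derivative has constant sign, so we may take $k<l$ finite.

As $\theta$ increases, the weights of $A_\theta^*$ do not increase and those of $B_\theta^*$ do not decrease. Indeed, away from the corner,
$$-\partial_\theta A^*_\theta=n\big[(1-\varepsilon')\Lambda_\theta+\varepsilon'\Lambda_\theta^+\big]-\frac{\eta''u}{1-\eta'u},\qquad\partial_\theta B^*_\theta=n\varepsilon'\Lambda_\theta^- .$$
The weights of the first expression are at least $(1-\varepsilon_r-O(\tau))\nu_j\ge0$, and those of the second are nonnegative. At the corner, $A_\theta^*$ is continuous and $B_\theta^*$ jumps by $-\log(1-\varepsilon_ru^\kappa)\in\mathscr K$.

Take $\theta_1<\theta_2$, neither equal to the corner, and let $\bar q$ be the law generated by $e^{-A^*_{\theta_1}(z)-B^*_{\theta_2}(1/z)}$. By the monotonicity just proved, there are probability sequences $(f_j)_{j\ge0}$ and $(f'_j)_{j\ge0}$ with $f_0,f'_0>0$ such that
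$$\bar q(i)=\sum_jf_j\,q_{\theta_1}(i+j)=\sum_jf'_j\,q_{\theta_2}(i-j).$$
If $q_{\theta_1}(k)>q_{\theta_1}(l)$, then unimodality gives $q_{\theta_1}(k+j)\ge q_{\theta_1}(l+j)$ for all $j\ge0$, and so $\bar q(k)>\bar q(l)$. Likewise, $q_{\theta_2}(k)<q_{\theta_2}(l)$ implies $\bar q(k)<\bar q(l)$. These cannot both hold. Thus the derivative (8) is never positive after being negative, and the interval probability is unimodal. $\square$

Next we determine the coverage probability as $\kappa\downarrow0$. Put
$$t(\theta)=c-\theta+\varepsilon(\theta),\qquad x(\theta)=1-\frac{2\varepsilon(\theta)}{t(\theta)},\qquad\xi(\theta)=\xi_0+(1-\varepsilon'(\theta))\eta(\theta).$$
The values $x(\theta)$ lie in a compact subset of $(0,1)$, and
$$C_n(\theta)=\Pr\{x(\theta)\,nt(\theta)<Z_n<nt(\theta)\mid\theta\}.\tag{9}$$
As $\kappa\downarrow0$, we have $v\to1$ for $z\ne1$. By dominated convergence on the unit circle,
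$$\Pr\{Z_n=j\mid\theta\}\longrightarrow[z^j]\exp\big(-nt(\theta)\psi-n\xi(\theta)u\psi\big),\tag{10}$$
where $[z^j]$ extracts the coefficient of $z^j$. Let $T_s$ have generating function $e^{-s\psi}$, and define
$$M(s,k,x,y)=\sum_{xk<j<k}[z^j]\,e^{-s\psi-yu\psi}.$$

**Lemma 7.** *For every integer $k\ge1$, $\Pr\{T_k<k\}=\rho$. Moreover, there are constants $\sigma_1,\sigma_2>0$ and a positive continuous function $I$ on $(0,1)$ such that, as $k\to\infty$,*
$$\Pr\{T_k\le xk\}=e^{-k(I(x)+o(1))},\tag{11}$$
$$M(k,k,x,y)=\rho-\Pr\{T_k\le xk\}+(\sigma_1+o(1))k^{-2\rho}y+O(y^2),\tag{12}$$
$$M(k-1,k,x,y)=\rho+(\sigma_2+o(1))k^{-\rho}+O(|y|),\tag{13}$$
*uniformly for $x$ in compact subsets of $(0,1)$ and $|y|\le1$.*

**Proof.** Substitute $w=1-(1-z)^\alpha$. Then $e^{-\psi}=z/w$, $u=(1-w)^\rho$ and $dz=\rho(1-w)^{\rho-1}dw$. For $g$ meromorphic at $0$, invariance of residues gives
$$[z^{k-1}]\,e^{-k\psi}g=\rho\,[w^{k-1}]\,(1-w)^{\rho-1}g.\tag{14}$$
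With $g=1/u$ this reads $\Pr\{T_k<k\}=\rho[w^{k-1}](1-w)^{-1}=\rho$.

The variable $T_1$ is nonnegative, has mean $1$, and has positive mass at $0$. Cramér's theorem [7, Section 2.2] therefore gives (11), with a finite, positive, convex rate function on $(0,1)$. The convergence is locally uniform because the probabilities are monotone in $x$.

As a function of $w$, $\psi=\log\big(w/(1-(1-w)^\rho)\big)$ is analytic on $\mathbb C\setminus[1,\infty)$ and equals $(1-w)^\rho+O(|1-w|)$ near $1$. We use the transfer theorem of [8]: if a function analytic on this domain is asymptotic to $(1-w)^\gamma$ at $1$, with $\gamma\notin\{0,1,2,\dots\}$, then its $k$th coefficient is asymptotic to $k^{-\gamma-1}/\Gamma(-\gamma)$. Taking $g=\psi$, and then $g=1/z=e^\psi/w$, in (14) gives
$$-[z^{k-1}]\,e^{-k\psi}\psi\sim\sigma_1k^{-2\rho},\qquad\Pr\{T_k=k\}\sim\sigma_2k^{-\rho},$$
with $\sigma_1=-\rho/\Gamma(1-2\rho)$ and $\sigma_2=\rho/\Gamma(1-\rho)$. Both are positive since $1/2<\rho<1$.

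In the $\ell^1$ norm of coefficients, $e^{-yu\psi}=1-yu\psi+O(y^2)$. The sum of the coefficients of $e^{-k\psi}u\psi$ over $j<k$ is $[z^{k-1}]e^{-k\psi}\psi$. Their sum over $j\le xk$ is $O(\Pr\{T_k\le xk\})$, because $u\psi$ is an absolutely summable power series, and so it is exponentially small. This proves (12).

Finally, $\Pr\{T_{k-1}<k\}=\rho+\Pr\{T_{k-1}=k-1\}$, while $\Pr\{T_{k-1}\le xk\}$ is exponentially small. This proves (13). $\square$

We can now prove the theorem. For use in Appendix D, fix any subinterval $[a',b']\subseteq[a,b]$ with $a'<b'$, and put $\mu'=t(a')-t(b')$. We shall arrange that every invalid $n\le N$ fails at a point of $[a',b']$. Theorem 2 is the case $[a',b']=[a,b]$.

*The sets $F_n$.* The function $t$ is strictly decreasing and $1$-Lipschitz. Put $\mathscr L_n^*=\{\theta\in\Theta:nt(\theta)\in\mathbb Z\}$. Let $F_n$ consist of those $\theta\in(a',b')$ for which $t(\theta)$ has denominator $n$ in lowest terms, omitting any point within $n^{-2}$ of the corner. These sets do not depend on the integer $c$. The $F_n$ are disjoint, and $F_n\subseteq\mathscr L_n$.

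Möbius inversion gives $|F_n|=\mu'\varphi(n)+O(\sqrt n)$, where $\varphi$ is Euler's function. Hence $F_n$ is nonempty for large $n$. Since $\sum_{n\le N}\varphi(n)\sim3N^2/\pi^2$, the union $F$ of the $F_n$ over $\sqrt N<n<N$ has $(3\mu'/\pi^2+o(1))N^2$ elements.

*The constant $c$.* Choose $n_1$ such that $\mathscr L_n^*$ meets $[a',b']$ for all $n\ge n_1$. The law of $T_s$ has a Poisson convolution factor of mean $s\nu_1$, so $\max_j\Pr\{T_s=j\}\to0$ as $s\to\infty$. The interval in (9) has length $2n\varepsilon(\theta)$, whatever $c$ is. Let $C_n^0(\theta)$ be the limit of $C_n(\theta)$ given by (10). We can thus fix $c$ so large that $C_n^0(a')<\rho$ for all $n<n_1$ when $\xi=0$.

Put $r(\theta)=t(\theta)I(x(\theta))$, which lies between positive constants. Apply (11) and (12) with $k=nt(\theta)$ and $y=n\xi(\theta)$, and note that $-1<1-2\rho<0$. We obtain $n_2\ge n_1$ such that, whenever $n\ge n_2$, $\theta\in\mathscr L_n^*$ and $0<\xi(\theta)\le n^{-3}$,
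$$\frac{\xi(\theta)}n-e^{-0.9\,nr(\theta)}\le C_n^0(\theta)-\rho\le\xi(\theta)-e^{-1.1\,nr(\theta)}.\tag{15}$$

*The perturbation.* Let $N$ be large and $S\subseteq F$. Call a point *marked* if it belongs to $S$ or to some $F_d$ with $N^{1/4}<d\le\sqrt N$. Set $\xi_0=\exp(-N^{1/3})$.

Distinct points of $\bigcup_{n\le N}\mathscr L_n^*$ are at least $N^{-2}$ apart. At each marked point, center a copy of a fixed smooth bump, rescaled to have radius $N^{-2}/3$. Let $\eta$ be the sum of these bumps, with heights chosen so that
$$\xi(\theta)=e^{-1.5\,d\,r(\theta)}\qquad\text{at a marked point }\theta\in F_d .$$
At all other points of $\bigcup_{n\le N}\mathscr L_n^*$ we have $\xi=\xi_0$. The function $\eta$ vanishes near the corner. Uniformly in $S$, the quantities $\xi_0,\eta,\eta',\eta''$ tend to zero faster than any power of $N$. Thus Lemma 6 applies for all small $\kappa$, and (15) applies for $n_2\le n\le N$.

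*Invalid sample sizes.* In each of the following cases, $C_n^0(\theta)<\rho$ at some $\theta\in[a',b']$.

- If $n<n_1$, take $\theta=a'$. The inequality holds for $\xi=0$, and hence for large $N$.
- If $n_1\le n<n_2$, take $\theta\in\mathscr L_n^*\cap[a',b']$ and $k=nt(\theta)$. For $\xi=0$, Lemma 7 gives $C_n^0(\theta)\le\rho-\Pr\{T_k=0\}<\rho$. The strict inequality persists for large $N$.
- If $n_2\le n\le N^{1/4}$, take $\theta\in\mathscr L_n^*\cap[a',b']$. This point is unmarked, and $\xi_0<e^{-1.1nr(\theta)}$. Apply (15).
- If $N^{1/4}<n\le\sqrt N$, or if $\sqrt N<n<N$ and $S\cap F_n\ne\emptyset$, take a marked point $\theta\in F_n$. Then $\xi(\theta)=e^{-1.5nr(\theta)}$, and (15) applies again.

*Valid sample sizes.* Let $\sqrt N<n\le N$ and $S\cap F_n=\emptyset$; this includes $n=N$. We first show that $C_n^0>\rho$ on $\mathscr L_n^*$. At an unmarked point $\theta$, this follows from (15) and $\xi_0/N>e^{-0.9\sqrt N\,r(\theta)}$. A marked point $\theta\in\mathscr L_n^*$ lies in $F_d$ for a proper divisor $d>N^{1/4}$ of $n$. Then $n\ge2d$, and the claim follows from (15) and
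$$\frac{\xi(\theta)}n\ge\frac{e^{-1.5dr(\theta)}}N>e^{-1.8dr(\theta)}\ge e^{-0.9nr(\theta)}.$$

Now let $\theta_0<\theta_1$ be consecutive points of $\mathscr L_n^*$. Put $k=nt(\theta_0)$, so that $nt(\theta_1)=k-1$, and let $\mathscr I=(x(\theta_0)k,k)$. As $\kappa\downarrow0$,
$$\Pr\{Z_n\in\mathscr I\mid\theta_0\}\to C_n^0(\theta_0)>\rho,\qquad\Pr\{Z_n\in\mathscr I\mid\theta_1\}\to M\big(k-1,k,x(\theta_0),n\xi(\theta_1)\big)>\rho,$$
where the last inequality follows from (13).

For the given $N$, we have obtained finitely many strict inequalities, counting all $S$ and all $n\le N$. Fix one $\kappa>0$ so small that Lemma 6 applies and all these inequalities hold for the actual families (5).

Every $\theta\in[a,b]$ lies in some $[\theta_0,\theta_1)$ as above. The interval in (9) then contains every integer of $\mathscr I$. Indeed, its upper end exceeds $k-1$, and its lower end $n(c-\theta-\varepsilon(\theta))$ decreases in $\theta$. By admissibility,
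$$C_n(\theta)\ge\Pr\{Z_n\in\mathscr I\mid\theta\}\ge\min_{i=0,1}\Pr\{Z_n\in\mathscr I\mid\theta_i\}>\rho .$$
Thus $n$ is valid, and statements 1–3 are proved.

Finally, $P_\theta^S$ depends on $S$ only through $\eta(\theta)$. The possible bumps have disjoint supports, and the height of each depends only on whether its center is marked. The collection is therefore local. $\square$

## Appendix C. Proof of Theorem 3

An interval of length $L$ contains $(3L/\pi^2+o(1))N^2$ fractions with denominator at most $N$. The maps $\theta\mapsto\theta\mp\varepsilon(\theta)$ are strictly increasing, and the images of $[a,b]$ have total length $2(b-a)$. The search of [5] need not query any point twice, so it makes at most $(6(b-a)/\pi^2+o(1))N^2$ queries. If $\varepsilon_r=0$ and $2\varepsilon_a\in\mathbb Z$, then $\mathscr L_n=\mathscr U_n$, and the count is halved.

For the lower bounds, we apply standard decision-tree arguments to the families of Theorem 2. Their minimum sample size is $N$ if $S$ meets every block $F_n$, $\sqrt N<n<N$, and is smaller otherwise. By locality, a query can be simulated by reading whether one point belongs to $S$.

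Against a deterministic algorithm, declare each newly read point to be outside $S$, unless it is the last unread point of its block, in which case put it in $S$. Suppose that the algorithm stops with some point unread. Putting all unread points in $S$ gives minimum sample size $N$, while putting none of them in $S$ gives a smaller one. Hence $Q(N)\ge|F|$.

Against a randomized algorithm, let $S$ consist of one uniformly chosen point from each block, independently. Fix $n$, and condition on $S'=S\setminus F_n$ and on the algorithm's random choices. Let $J$ be the number of distinct points of $F_n$ that are read on input $S'$.

With conditional probability $1-J/|F_n|$, the chosen point of $F_n$ is not among them. The runs on $S$ and $S'$ are then identical, and at least one is wrong. Therefore $\mathbb EJ\ge(1-2p)|F_n|$.

On input $S$, the algorithm reads at least $i$ points of $F_n$ if the chosen point is the $i$th of these $J$ points, and it reads $J$ points of $F_n$ if the chosen point is none of them. The conditional expected number is at least $J/2$. Summing over the blocks gives at least $(\frac12-p)|F|$ expected queries. $\square$

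## Appendix D. Proof of Theorem 4

Use the construction of Appendix B with the subinterval $[a',b']$ of the theorem. Projection onto $[a,b]$ does not increase the distance to any $\theta\in[a,b]$, so every valid sample size remains valid.

For $\theta\in[a',b']$, the interval $(\theta-\varepsilon(\theta),\theta+\varepsilon(\theta))$ lies in $(a,b)$, so the two estimators have the same coverage probability at $\theta$. Every invalid $n\le N$ fails at such a point and hence remains invalid. This proves the analogue of Theorem 2, and the lower bounds follow as in Appendix C. $\square$
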